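# An Eigenbasis for the Price of One Eigenfunction: The Sharp Multitask Gap for Elliptic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models in scientific machine learning represent a large number of orthonormal functions by one trunk and many heads. Dittrich, Potocki and Grohs showed that such sharing can shorten the description of $M$ orthogonal functions by a factor of order $M$, using a class built around a planted common feature. We determine the saving for orthonormal systems in which nothing is planted: the first $M$ eigenfunctions of an unknown elliptic operator in dimension $d\ge2$.

Let the coefficients have $s\ge0$ bounded derivatives at the scale of a wavelength, and let $\kappa=d/(s+1)$. At small $L^2$ error $\varepsilon$, separate codes need $\Theta(M^2\varepsilon^{-\kappa})$ bits. A joint code needs $\Theta(M\varepsilon^{-\kappa})$ bits, which is also the cost of the hardest single eigenfunction. In $L^p$ the saving has exact order $M^{\max\{1-\kappa(1/2-1/p),0\}}$. It therefore grows with $M$ precisely when $H^{s+1}$ embeds compactly into $L^p$. The obstruction beyond this threshold is Anderson localization. These bounds contain no logarithmic factors and need no spectral gap. If the spectrum has no large clusters, polylogarithmically many bits per eigenfunction suffice at any fixed $L^2$ accuracy. We realize the saving with Heaviside networks and prove a matching factor-$M$ gain for learning the eigenfunctions from noisy data.

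**Keywords:** Multitask Learning, Metric Entropy, Eigenfunctions, Anderson Localization, Neural Networks

## 1 Introduction

Orthonormal systems are among the most common vector-valued targets in scientific computing. Operator learning expands its outputs in principal components (Bhattacharya et al., 2021), and electronic structure calculations store one orbital per electron. These systems often consist of eigenfunctions of an elliptic operator. Vibration modes, one-particle orbitals and the Karhunen–Loève modes of Matérn-type fields are all of this kind. One would like to know how much is gained by representing them together.

Dittrich, Potocki and Grohs (2026) formalized this question by comparing joint and separate finite-bit codes. They composed one random Haar series with $M$ fixed heads. For the resulting orthogonal functions on $[0,1]$, a joint code reaches error $\varepsilon$ with $O(M/\varepsilon)$ bits, whereas separate codes need $\Omega(M^2/\varepsilon)$. Thus orthogonality permits sharing. They left open whether the mechanism extends to smoother features, learned representations and constraints of physical origin.

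Eigenfunctions come with no compositional formula. They do share an operator, but quantizing its coefficients does not settle the question. Bounded measurable coefficients form a noncompact set in every $L^p$, and eigenfunctions are arbitrarily sensitive to the operator when eigenvalues are close. Moreover, eigenfunctions of disordered media can concentrate on different small regions, and then there seems to be little to share.

### 1.1 Contributions

We find the order of both description lengths, simultaneously in $M$ and $\varepsilon$. Theorem 4 contains the precise version of the following statement.

**Theorem 1 (Informal).** *Consider the first $M$ normalized eigenfunctions of $-\operatorname{div}(a\nabla)+V$ on a $d$-dimensional torus of volume $M$, where $a$ and $V$ have $s\ge0$ bounded derivatives. Require error $\varepsilon$ in $L^p$ for every eigenfunction, with all norms taken for the uniform probability measure. Put $\kappa=d/(s+1)$ and $\theta=1/2-1/p$. If $\varepsilon^{-\kappa}\ge M\log M$, the optimal numbers of bits satisfy*

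$$
N_{\rm joint}\asymp M^{1+\kappa\theta}\varepsilon^{-\kappa},
\qquad
\frac{N_{\rm sep}}{N_{\rm joint}}\asymp M^{\max\{1-\kappa\theta,\,0\}} .
$$

*If the error is measured relative to the $L^p$ norm of each eigenfunction, the same formulas hold with $\theta=0$.*

A factor $M$ is the largest saving that any class can have. Eigenfunctions attain it in $L^2$ and in relative error, even for merely measurable coefficients. For absolute error there is a phase transition. In the uniform norm with Lipschitz coefficients, for example, the saving is $M^{1/2}$ for $d=2$, is $M^{1/4}$ for $d=3$, and is bounded for $d\ge4$.

We also treat moderate accuracy. For rough coefficients of large contrast in $d\ge3$, we find the order of $N_{\rm joint}$ for all small $\varepsilon$. It contains a second term $M^2\log(1/\varepsilon)$, caused by degenerate eigenvalues. Without large spectral clusters, this term drops to $M$ times a polylogarithm. The factor $M$ also holds for smooth coefficients on a fixed domain.

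The upper bound rests on a trunk that uses two different precisions. The local shapes of the eigenfunctions are expensive, but they are common to all of them and are needed only to the target accuracy. The way these shapes combine globally is very sensitive, but it is determined by a sparse matrix that is cheap to store to high accuracy.

The lower bounds use volume-preserving maps $g$. These send an eigenbasis $(u_j)$ to an eigenbasis $(u_j\circ g)$ with the same spectrum, so the compositional form of Dittrich et al. occurs inside the eigenvalue problem. Deforming plane waves gives the separate lower bound. Deforming localized eigenfunctions gives the joint one.

Section 4 turns the trunk into a neural network. Section 5 shows that joint estimation from noisy data needs $M$ times fewer observations per task than separate estimation.

### 1.2 Related work

The closest work is that of Dittrich et al. (2026), whose coding model and network model we adopt. Baxter (2000) and Maurer et al. (2016) prove statistical gains under the hypothesis that a common representation exists. Weihs and Schaeffer (2026) obtain rates for Lipschitz classes of multiple operators. Here the common representation is derived from the differential equation.

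Allard and Bölcskei (2026) compute the entropy associated with a given pseudodifferential operator, and Fanaskov et al. (2025) study regression of parameter-dependent eigenspaces. Beckman et al. (2026) compress tables of Laplace–Beltrami eigenfunctions by butterfly factorization. We are not aware of earlier matching bounds for the entropy of eigenbases of an unknown operator.

Solutions of elliptic equations are known to be locally close to low-dimensional spaces (Bebendorf and Hackbusch, 2003; Babuška and Lipton, 2011). Related locality underlies eigenvalue upscaling (Målqvist and Peterseim, 2015), compression of solution operators (Schäfer and Owhadi, 2021), and sparse approximation of spectral projectors (Benzi et al., 2013). Used as a black box, operator compression does not give our bound. Recovering individual eigenfunctions from it requires an error below $\varepsilon$ times the spectral gap, which costs additional powers of $M$.

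Several tools are borrowed. Our features are the adaptive local basis functions of Lin et al. (2012), and we analyze them by the wave equation method of Cheeger et al. (1982). Invariance under changes of variables is familiar from inverse problems, where it goes back to Tartar (see Kohn and Vogelius, 1984). The localization lemma is a self-contained finite-volume argument in the spirit of Furstenberg (1963) and Kunz and Souillard (1980).

## 2 Preliminaries and Notation

Fix integers $d\ge2$ and $s\ge0$ and a number $\Lambda>1$. For an integer $L\ge4$, let $M=L^d$ and $\mathbb T=\mathbb R^d/L\mathbb Z^d$. The torus consists of $M$ unit cubes $Q_z$, called cells. We write $Q_z^*$ for the concentric open cube of side $3$. Functions are real-valued, $\|\cdot\|_p$ is the norm for Lebesgue measure on $\mathbb T$, and logarithms are binary.

**Definition 2 (Operators and Eigenbases).** The class $\mathcal H$ consists of the self-adjoint operators $H=-\operatorname{div}(a\nabla)+V$ on $\mathbb T$ such that $a$ is symmetric,

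$$\Lambda^{-1}\mathrm{Id}\le a\le\Lambda\,\mathrm{Id},\qquad 0\le V\le\Lambda,$$

and all weak derivatives of orders $1,\dots,s$ of $V$ and of the entries of $a$ are bounded by $\Lambda$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $H$.

The class $\mathcal F$ consists of all orthonormal tuples $(u_1,\dots,u_M)$ with $Hu_j=\lambda_ju_j$ for some $H\in\mathcal H$. We use two subclasses.

- In $\mathcal F_{m,\eta}$, every closed interval of length $\eta$ containing one of $\lambda_1,\dots,\lambda_M$ contains at most $m$ eigenvalues, counted with multiplicity.
- In $\mathcal F_{\rm unit}$, we have $V=0$, and the derivatives of $a$ of order $k\le s$ are bounded by $\Lambda L^{-k}$.

The scaling of $\mathcal F$ is that of a large material sample with one mode per cell. After rescaling, $\mathcal F_{\rm unit}$ corresponds to a fixed ball of coefficients on the unit torus. For $s=0$ and $V=0$ the two settings coincide.

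We fix exponents $2\le r\le p\le\infty$. If $s=0$ and $d\ge3$, we assume that $p\le 2d/(d-2)$ or that $\Lambda$ is sufficiently close to $1$, depending on $d$. There is no restriction otherwise. Set

$$\kappa=\frac d{s+1},\qquad \theta=\frac1r-\frac1p .$$

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,\Lambda,p,r$. We say that $\hat u$ *serves* $u$ at accuracy $\varepsilon$ if

$$\|u-\hat u\|_p\le\varepsilon M^{-\theta}\|u\|_r. \tag{1}$$

For the uniform probability measure, this reads $\|u-\hat u\|_{L^p}\le\varepsilon\|u\|_{L^r}$. Thus $r=2$ means absolute error for normalized eigenfunctions, and $r=p$ means relative error.

We use the following standard facts.

**(P1) Eigenvalue counting.** Min–max comparison with the Laplacian gives constants $E,C_0$ such that, for all $H\in\mathcal H$,

$$\lambda_M\le E,\qquad \#\{j:\lambda_j\le E+2\}\le C_0M,\qquad \#\{j:\lambda_j\le1/\Lambda\}\le(L/\pi+1)^d\le M.$$

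The Dirichlet realization $H_z$ of $H$ on $Q_z^*$ has eigenvalues $\mu_{z,k}\asymp k^{2/d}$. Let $\psi_{z,k}$ be corresponding orthonormal eigenfunctions, extended by zero.

**(P2) Interior regularity.** There is $q\in(2,\infty)$ with $(s+1)/d>1/q-1/p$ such that every weak solution of $Hv=\mu v$ in $Q_z^*$, with $\mu\ge0$, satisfies

$$\|v\|_{W^{s+1,q}(Q_z)}\lesssim(1+\mu)^C\|v\|_{L^2(Q_z^*)}.$$

Indeed, local boundedness on balls of radius comparable to $(1+\mu)^{-1/2}$ controls $(\mu-V)v$ in $L^\infty$. For $s=0$ one then applies the gradient estimate of Meyers (1963), whose exponent exceeds $2$ and tends to infinity as $\Lambda\to1$. For $s\ge1$ the $L^q$ estimates of Gilbarg and Trudinger (2001, Chapter 9) allow every finite $q$.

**(P3) Sobolev balls** (Birman and Solomyak, 1967). For every $t>0$, the unit ball of $W^{s+1,q}(Q_z)$ is covered by at most $2^{Ct^{-\kappa}}$ balls of radius $t$ in $L^p(Q_z)$. For $t\le1/2$, each element is also within $t$ of a piecewise polynomial of degree at most $s$ on $O(t^{-\kappa})$ dyadic cubes. The subdivision can be stopped at side length $t^C$.

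**(P4) Finite propagation speed** (Cheeger et al., 1982; Sikora, 2004). The wave equations of $H$ and $H_z$ propagate supports with speed at most $\sqrt\Lambda$. By uniqueness of finite-energy solutions and density,

$$\cos(t\sqrt H)f=\cos(t\sqrt{H_z})f\qquad\text{for } f\in L^2(Q_z),\ |t|<\Lambda^{-1/2}.$$

**(P5) Binary codes** (Tsybakov, 2009, Lemma 2.9). For $n\ge8$, the cube $\{0,1\}^n$ contains at least $2^{n/8}$ words with mutual Hamming distances at least $n/8$.

## 3 Information-Theoretic Gap for Eigenbases

We first define the two coding schemes and state the main theorem. The decoder knows the class and the accuracy, but it does not know the operator.

**Definition 3 (Joint and Separate Description Length).** Fix a subclass of $\mathcal F$ and an accuracy $\varepsilon$. Let $N_j$ be the logarithm of the least size of a codebook of functions that serves the $j$-th member of every tuple in the class. Set $N_{\rm sep}=\sum_jN_j$. Let $N_{\rm joint}$ be the logarithm of the least size of a codebook of $M$-tuples such that every tuple in the class is served, in all coordinates, by one codeword.

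Projecting and multiplying codebooks gives

$$\max_jN_j\le N_{\rm joint}\le N_{\rm sep}\le MN_{\rm joint}. \tag{2}$$

A joint decoder can be required to return exactly orthonormal functions. Replace each codeword by a tuple that it serves. For $\varepsilon\le1/2$, the triangle and Hölder inequalities show that the new codebook has accuracy $4\varepsilon$.

**Theorem 4 (Multitask Gap for Eigenbases).** *There are constants $M_0,\varepsilon_0$ such that the following holds for $M\ge M_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(i) On $\mathcal F$,*

$$N_{\rm sep}\asymp M^{1+\max\{1,\kappa\theta\}}\varepsilon^{-\kappa},$$

$$M^{1+\kappa\theta}\varepsilon^{-\kappa}\lesssim N_{\rm joint}\lesssim M^{1+\kappa\theta}\varepsilon^{-\kappa}+M^2\log(1/\varepsilon). \tag{3}$$

*In particular, $N_{\rm sep}/N_{\rm joint}\asymp M^{\max\{1-\kappa\theta,0\}}$ if $\varepsilon^{-\kappa}\ge M\log M$.*

*(ii) If $s=0$, $d\ge3$, $r=2$ and $\Lambda$ is sufficiently large, then $N_{\rm joint}$ has the order of the right-hand side of (3) for every $\varepsilon\le\varepsilon_0$.*

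*(iii) Let $r=p$, $m\ge2^d$, $0<\eta\le M^{-4}$ and $\ell=\log(M/(\varepsilon\eta))$. On $\mathcal F_{m,\eta}$,*

$$N_{\rm sep}\asymp M^2\varepsilon^{-\kappa},\qquad M\varepsilon^{-\kappa}\lesssim N_{\rm joint}\lesssim M\bigl(\varepsilon^{-\kappa}+\ell^{4d+1}+m\ell\bigr).$$

*(iv) Let $r=p$, $s\ge1$ and $\varepsilon\le M^{-C}$ for a sufficiently large $C$. On $\mathcal F_{\rm unit}$,*

$$N_{\rm joint}\asymp M^{1/(s+1)}\varepsilon^{-\kappa},\qquad N_{\rm sep}\asymp MN_{\rm joint}.$$

*All statements remain true if $V=0$ is imposed.*

Section 3.1 develops three properties of eigenfunctions. Section 3.2 derives the coding bounds from them, and Section 3.3 completes the proof.

### 3.1 Properties of Elliptic Eigenfunctions

The first lemma identifies the common features. A suitable function of $H$ has an exact expansion in local functions of rapidly decreasing size.

**Lemma 5 (Local Expansion).** *There is a function $G:[0,\infty)\to[-1,1]$, independent of $H$ and $M$, with*

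$$G\ge\tfrac12\ \text{ and }\ -C\le G'\le-c\ \text{ on }[0,E+2],\qquad G\le G(E+2)\ \text{ on }[E+2,\infty),$$

*for which the following holds. Put $K=G(H)$ and $\varphi_{z,k}=G(\mu_{z,k})\mathbf 1_{Q_z}\psi_{z,k}$. Then*

$$Kf=\sum_z\sum_{k\ge1}\langle f,\psi_{z,k}\rangle\varphi_{z,k},\qquad \|\varphi_{z,k}\|_{W^{s+1,q}(Q_z)}\le w_k:=C\exp(-ck^{1/(2d)}). \tag{4}$$

*In particular, $\|Kf\|_p\lesssim\|f\|_2$.*

*Proof.* Let $\zeta$ be the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Its transform $\hat\zeta(\omega)=\int\zeta(t)\cos(\omega t)\,dt$ is $O(\exp(-c\sqrt{|\omega|}))$ and is less than $1$ for $\omega\ne0$. The entire function $\lambda\mapsto\hat\zeta(\sqrt\lambda)$ has negative derivative at $0$. Hence $G(\lambda)=\hat\zeta(t_0\sqrt\lambda)$ has the stated properties for a small constant $t_0<\Lambda^{-1/2}$.

By (P4), $G(H)\mathbf 1_{Q_z}=G(H_z)\mathbf 1_{Q_z}$. Taking adjoints and expanding in the $\psi_{z,k}$ proves the identity in (4) on $Q_z$. The bound in (4) follows from (P1), (P2) and the decay of $G$. Finally, $\|Kf\|_{L^p(Q_z)}\lesssim\|f\|_{L^2(Q_z^*)}$, and we sum over $z$ using $p\ge2$. ∎

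For the lower bounds, we need to write many bits into the eigenfunctions without moving any eigenvalue. Given disjoint balls $O_i=B(x_i,h)$, an angle $t$ and a binary word $\sigma$, define

$$g_\sigma(x_i+hy)=x_i+hR_{\sigma_it\chi(|y|)}\,y\qquad(|y|<1),$$

and let $g_\sigma$ be the identity elsewhere. Here $R_\phi$ rotates the first two coordinates by $\phi$. The fixed smooth cutoff $\chi$ equals $1$ on $[0,1/2]$ and vanishes on $[3/4,\infty)$.

**Lemma 6 (Isospectral Twists).** *Fix $C_1\ge1$. Let $a_0$ be smooth and symmetric, with $\mathrm{Id}\le a_0\le\sqrt\Lambda\,\mathrm{Id}$ and derivatives of orders $1,\dots,s$ bounded by $1$. There is $\gamma>0$ such that the following holds for $h\le\gamma$ and $0<t\le\gamma h^s$, with constants that may also depend on $C_1$.*

*(a) If $(u_j)\in\mathcal F$ belongs to $-\operatorname{div}(a_0\nabla)$, then $(u_j\circ g_\sigma)\in\mathcal F$ belongs to an operator with $V=0$ and the same spectrum. All Lebesgue norms are preserved.*

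*(b) Suppose $\sigma_i\neq\sigma_i'$ and $|\nabla u|+|D^2u|\le C_1\Gamma$ on $O_i$. Then*

$$\|u\circ g_\sigma-u\circ g_{\sigma'}\|^2_{L^2(O_i)}\lesssim\Gamma^2(th)^2h^d.$$

*The reverse inequality holds if also $|\partial_1u(x_i)|\ge\Gamma$.*

*Proof.* The diffeomorphism $g=g_\sigma$ rotates each sphere inside $O_i$ about $x_i$ rigidly, so it preserves volume. Put

$$a_\sigma=(Dg)^{-1}(a_0\circ g)(Dg)^{-\top}.$$

The unitary map $u\mapsto u\circ g$ carries the quadratic form of $a_0$ to that of $a_\sigma$. We have $|D^k(g-\mathrm{id})|\lesssim th^{1-k}\le\gamma$ for $k\le s+1$. Thus $a_\sigma$ satisfies Definition 2 when $\gamma$ is small, which proves (a).

For (b), assume $\sigma_i=1$ and $\sigma_i'=0$. The upper bound follows from $|g(x)-x|\lesssim th$. For $x=x_i+hy$ with $|y|\le1/2$, Taylor's formula gives

$$u(g(x))-u(x)=th\bigl(y_1\partial_2u(x_i)-y_2\partial_1u(x_i)+O(\Gamma(t+h))\bigr).$$

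The functions $y_1$ and $y_2$ are orthogonal on this ball. The lower bound follows for small $\gamma$. ∎

The last lemma constructs a medium in which a positive fraction of all locations carries a fixed amount of the mass of some eigenfunction. It holds for every contrast $\Lambda>1$.

**Lemma 7 (Localized Eigenfunctions).** *For large $M$, there are a coefficient $a_0$ as in Lemma 6, a tuple $(u_j)\in\mathcal F$ belonging to it, and at least $cM$ disjoint cubes of side $c$ with the following property. On each cube, some $u_j$ satisfies*

$$|\partial_1u_j|\ge c,\qquad|\nabla u_j|+|D^2u_j|\le C.$$

We place identical scatterers at random distances on a line. Solutions started at either end tend to grow towards a given gap, and adjusting the length of that gap joins them into an eigenfunction.

*Proof.* **Step 1: One scatterer.** For the equation $-(\alpha v')'=\omega^2v$, put $w=\alpha v'/\omega$. Then $v'=\omega w/\alpha$ and $w'=-\omega v$, so transfer matrices for $(v,w)$ have determinant one. An interval of length $t$ on which $\alpha=1$ acts as a rotation through the angle $\omega t$, which we denote by $R_{\omega t}$. There $v$ is a sinusoid of amplitude $|(v,w)|$.

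Choose a smooth nonconstant $\alpha_*:[0,1]\to[1,\sqrt\Lambda]$ that equals $1$ outside a compact subset of $(0,x_0)$. Let $T_\omega$ be its transfer matrix. For $\omega=1$ and small $x_0$, the solution with $v(0)=w(0)=1$ has $vw>0$ on $[0,x_0]$. The identity $(v^2+w^2)'=2vw(1/\alpha_*-1)$ then shows that $T_1$ is not orthogonal.

Since $T_1$ preserves area, the mean of $|T_1e|^{-2}$ over unit vectors $e$ is $1$. By the strict Cauchy–Schwarz inequality, the mean of $|T_1e|^{-1}$ is less than $1$. The same applies to $T_1^{-1}$. Let $t$ be uniform on $[\pi,2\pi]$. By continuity, there are $\beta<1$ and an interval $\Omega=[1,\omega_1]$, with $1<\omega_1\le2$, such that

$$\mathbb E|T_\omega R_{\omega t}e|^{-1}\le\beta,\qquad \mathbb E|T_\omega^{-1}R_{-\omega t}e|^{-1}\le\beta\qquad(\omega\in\Omega,\ |e|=1). \tag{5}$$

We take $\omega_1$ so close to $1$ that each $\sin(\omega x+\phi)$ with $\omega\in\Omega$ has a projection of norm at least $c$ onto $\operatorname{span}\{\sin x,\cos x\}$ in $L^2(0,\pi)$.

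**Step 2: Growth from both ends.** Build $\alpha$ from $N+1$ gaps on which $\alpha=1$, separated by copies of $\alpha_*$. Let the gap lengths $t_0,\dots,t_N$ be independent and uniform on $[\pi,2\pi]$.

Fix a gap $i$ and $\omega\in\Omega$. Let $\rho_j^-$ and $\rho_j^+$ be the amplitudes on gap $j$ of nonzero solutions vanishing at the left and right endpoint, respectively. By (5),

$$\mathbb E[\rho_j^-/\rho_{j+1}^-\mid t_0,\dots,t_{j-1}]\le\beta.$$

Hence $\mathbb E[\rho_j^-/\rho_i^-]\le\beta^{i-j}$ for $j<i$, and symmetrically on the right. Let $\Omega_i$ be the set of $\omega\in\Omega$ for which

$$\sum_{j<i}\frac{\rho_j^-}{\rho_i^-}+\sum_{j>i}\frac{\rho_j^+}{\rho_i^+}\le\frac4{1-\beta}.$$

This set does not depend on $t_i$. Markov's inequality and Fubini's theorem give $\mathbb E|\Omega_i|\ge|\Omega|/2$.

Suppose $\omega\in\Omega_i$ and $\omega^2$ is a Dirichlet eigenvalue. The squared norm of its eigenfunction is at most $C$ times the sum of its squared amplitudes. The normalized eigenfunction therefore has amplitude at least $c$ on gap $i$.

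**Step 3: Joining the solutions.** Let $Z_i$ count the Dirichlet eigenvalues $\omega^2$ with $\omega\in\Omega_i$. Freeze all lengths except $t=t_i$, and let $f_k(t)$ be the square root of the $k$-th eigenvalue.

As $t$ runs through $[\pi,2\pi]$, the angle $\omega t$ covers an interval of length at least $\pi$. For some $t$, the rotation therefore matches the left and right solutions up to a scalar. So every $\omega\in\Omega_i$ equals $f_k(t)$ for some $k$ and $t$.

Stretching gap $i$ by a factor $\tau\ge1$ multiplies each Rayleigh quotient by a number in $[\tau^{-2},1]$. By min–max, $f_k$ is Lipschitz and $|f_k'|\le f_k/t$ almost everywhere. In particular, $|f_k'|\le1$ where $f_k\in\Omega$. It follows that

$$|\Omega_i|\le\sum_k\int_\pi^{2\pi}\mathbf 1\{f_k(t)\in\Omega_i\}\,dt=\int_\pi^{2\pi}Z_i\,dt,$$

and hence $\mathbb EZ_i\ge c$.

The eigenfunctions counted by $Z_i$ are orthonormal. By the choice of $\omega_1$, each has a projection of norm at least $c$ onto the same two-dimensional space, supported in gap $i$. Bessel's inequality gives $Z_i\le C$. Thus $\mathbb P(Z_i\ge1)\ge c$, and some realization has $Z_i\ge1$ for at least $cN$ gaps.

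**Step 4: Tensor products.** This realization lives on an interval of length $X\asymp N$. Extend $\alpha$ evenly, and its Dirichlet eigenfunctions oddly, to a circle of length $2X$. Take $N=\lfloor c_1L\rfloor$ and $b=L/(2X)\asymp1/c_1$, and set

$$a_0(x)=\operatorname{diag}\bigl(\alpha(x_1/b),\dots,\alpha(x_d/b)\bigr).$$

For a small constant $c_1$, this coefficient satisfies the hypotheses of Lemma 6 and $4d/b^2\le1/\Lambda$. Choose a tensor product eigenbasis that contains the products of the dilated odd extensions. Products of the eigenfunctions from Step 3 have eigenvalues at most $4d/b^2$, so their indices are at most $M$ by (P1).

There are at least $(cN)^d\gtrsim M$ disjoint products of good gaps. On each of them, one eigenfunction is a product of sinusoids with amplitudes and frequencies comparable to $1$. Each factor runs through at least half a period. Choose a subcube on which the derivative of the first factor, and the values of the other factors, are bounded away from zero. ∎

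### 3.2 Bounds for Separate and Joint Coding

**Theorem 8 (Complexity of One Eigenfunction).** *On $\mathcal F$, for all $j$ and $0<\varepsilon\le1$,*

$$N_j\lesssim M^{\max\{1,\kappa\theta\}}\varepsilon^{-\kappa}.$$

*On $\mathcal F_{2^d,M^{-4}}$, for $M\ge M_0$ and $\varepsilon\le\varepsilon_0$, at least $cM$ indices satisfy $N_j\gtrsim M\varepsilon^{-\kappa}$.*

*Proof.* **Upper bound.** Write $u=u_j$, $\delta=\varepsilon M^{-\theta}$ and $b_z=\|u\|_{W^{s+1,q}(Q_z)}$. By (P2), the Sobolev embedding and Hölder's inequality,

$$M^{-1/2}\le\|u\|_r\asymp\|b\|_{\ell^r}\le\|b\|_{\ell^2}\lesssim1. \tag{6}$$

Transmit a power of two $R$ with $\|b\|_{\ell^r}\le R\le2\|b\|_{\ell^r}$. There are $O(\log M)$ choices. If $r=\infty$, encode each cell to error $c\delta R$ using (P3). This takes $O(M\varepsilon^{-\kappa})$ bits.

If $r<\infty$, let $n_z\ge0$ be the least integer such that $b_z\le Rt_z$, where $t_z=2^{n_z}M^{-1/r}$. Then $\sum_zt_z^r\le1+2^r$. Hence $\sum_zn_z\lesssim M$, and all the $n_z$ can be transmitted in $O(M)$ bits. Encode $u$ on $Q_z$ to $L^p$ error $c\delta Rt_z^{r/p}$. The total error satisfies (1). Since $1-r/p=r\theta$, the cost is at most a constant times

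$$\delta^{-\kappa}\sum_z(t_z^r)^{\kappa\theta}\lesssim\delta^{-\kappa}M^{\max\{1-\kappa\theta,0\}}=M^{\max\{1,\kappa\theta\}}\varepsilon^{-\kappa}.$$

**Lower bound.** Let $a_0=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ be constant, with $\alpha\in[1,\sqrt\Lambda]^d$. Its eigenvalues are $(2\pi/L)^2\sum_i\alpha_i\xi_i^2$ for $\xi\in\mathbb Z^d$. Those below $E+1$ have $|\xi|\lesssim L$.

For two different vectors $(\xi_i^2)_i$, the set of $\alpha$ for which the eigenvalues are within $M^{-4}$ has measure $O(L^2M^{-4})$. There are $O(M^2)$ relevant pairs, and $L^2\le M$. For large $M$ we can therefore choose $\alpha$ outside all these sets. The real Fourier basis then lies in $\mathcal F_{2^d,M^{-4}}$, and so do all its twists.

The first $M$ basis functions and their first two derivatives are $O(M^{-1/2})$. By (P1), they include all the functions

$$u_j(x)=\sqrt{2/M}\cos(2\pi\xi\cdot x/L),\qquad \xi_1\ge c_1L,\quad|\xi|\le2c_1L,$$

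if $c_1$ is small. These account for at least $cM$ indices.

Center the balls $O_i$ at the points of $3h\mathbb Z^d\cap[h,L-h]^d$. For each of the above $j$, at least half of the centers satisfy $|\partial_1u_j(x_i)|\ge cM^{-1/2}$. Indeed, along a grid line in the first direction, the phase advances in steps of size $O(h)$ through many periods. Call these balls *active* for $j$.

Fix $j$ and apply (P5) to its active balls. Lemma 6 yields $2^{cMh^{-d}}$ functions $u_j\circ g_\sigma$ with

$$\|u_j\circ g_\sigma-u_j\circ g_{\sigma'}\|_2\gtrsim th. \tag{7}$$

They all have $L^r$ norm at most $\sqrt2M^{1/r-1/2}$. If one codeword serves two of them, (1) and Hölder's inequality bound their $L^2$ distance by $2\sqrt2\varepsilon$. Taking $t=\gamma h^s$ and $th=C\varepsilon$ rules this out. Hence $N_j\gtrsim Mh^{-d}\asymp M\varepsilon^{-\kappa}$. ∎

We now construct the shared representation. It describes every low-lying spectral cluster, without any assumption on the spectrum.

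**Theorem 9 (Shared Trunk).** *Let $\delta,\eta\in(0,1/2]$ and $\ell=\log(M/(\delta\eta))$. Each $H\in\mathcal H$ has a description of*

$$O\bigl(M\delta^{-\kappa}+M\ell^{4d+1}\bigr)$$

*bits that determines an integer $M'\in[M,C_0M]$, a partition of $\{1,\dots,M'\}$ into intervals called clusters, and a linear map $D:\mathbb R^{M'}\to L^p(\mathbb T)$. Every cluster $I$ meets $\{1,\dots,M\}$ and has the following properties.*

*(a) The eigenvalues $\lambda_j$, $j\in I$, lie in an interval of length $\eta$ and differ from all other eigenvalues.*

*(b) Let $X_I$ be the sum of their eigenspaces. There is a linear isometry $J_I$ from $\mathbb R^I$ onto $X_I\subset L^2$ such that*

$$\|D\xi-J_I\xi\|_p\le\delta\|J_I\xi\|_r,\qquad\|D\xi\|_p\lesssim|\xi|\qquad(\xi\in\mathbb R^I).$$

*Proof.* It suffices to prove (b) with $C\delta$ in place of $\delta$. We may also assume $\eta\le\delta M^{-1/2}$, since decreasing $\eta$ to this value changes $\ell$ by a bounded factor. Put $\eta'=\eta/(C_0M)$ and $\tau=c_1\eta\eta'$ for a small constant $c_1$.

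**Step 1: Clusters.** Cut the sequence of indices wherever $\lambda_{j+1}-\lambda_j>\eta'$, and keep the pieces that meet $\{1,\dots,M\}$. Each piece starts at an eigenvalue at most $E$. By (P1), it takes fewer than $C_0M$ steps below $E+2$. Thus it has width at most $\eta$ and ends below $E+1$. This proves (a), and the partition costs $O(M)$ bits.

By Lemma 5, the $M'$ largest eigenvalues of $K$ are $G(\lambda_1),\dots,G(\lambda_{M'})\ge1/2$. Those of one cluster are at distance at least $c\eta'$ from the rest of the spectrum of $K$.

**Step 2: Features at low precision.** Choose $n\lesssim\ell^{2d}$ with $\sum_{k>n}k^2w_k\le\tau$. For $k\le n$, use (P3) to transmit a function $\hat\varphi_{z,k}$ supported in $Q_z$ with

$$\|\hat\varphi_{z,k}-\varphi_{z,k}\|_p\le\delta k^{-2}. \tag{8}$$

This costs

$$O\Bigl(M\sum_k(k^2w_k/\delta)^\kappa\Bigr)=O(M\delta^{-\kappa}) \tag{9}$$

bits. Define

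$$Af=(\langle f,\psi_{z,k}\rangle)_{z,\,k\le n},\qquad Sb=\sum_z\sum_{k\le n}b_{z,k}\hat\varphi_{z,k}.$$

Both $A:L^2\to\ell^2$ and $S:\ell^2\to L^p$ have norm $O(1)$. By (4), (8) and $\tau\le\delta$,

$$\|Kf-SAf\|_{L^p(Q_z)}\lesssim\delta\|f\|_{L^2(Q_z^*)}\lesssim\delta\|f\|_{L^r(Q_z^*)}.$$

Since $r\le p$ and the cubes $Q_z^*$ have bounded overlap,

$$\|Kf-SAf\|_p\lesssim\delta\|f\|_r. \tag{10}$$

**Step 3: Two sparse matrices at high precision.** In each $L^2(Q_z)$, choose $n$ orthonormal functions whose span contains the exact features $\varphi_{z,1},\dots,\varphi_{z,n}$. Let $P$ be the orthogonal projection onto the span of all these functions, and use them to identify the range of $P$ with $\mathbb R^{Mn}$. The functions themselves are not transmitted.

By (4), $\|(\mathrm{Id}-P)K\|\lesssim\tau$. As $K$ is self-adjoint, $\|K-PKP\|\lesssim\tau$. The matrices of $PKP$ and $AP$ have entries bounded by $1$, and they couple only equal or neighboring cells. Each therefore has $O(Mn^2)$ possible nonzero entries, in known positions.

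Round these entries to multiples of $\tau/(3^dn)$, preserving the symmetry of the first matrix, and transmit the results $\hat K$ and $\hat A$. This costs $O(Mn^2\ell)=O(M\ell^{4d+1})$ bits. Extended by zero on the kernel of $P$, the matrices satisfy

$$\|K-\hat K\|\lesssim\tau,\qquad\|AP-\hat A\|\le\tau. \tag{11}$$

**Step 4: Decoding.** By a fixed rule, the decoder chooses orthonormal eigenvectors $y_1,\dots,y_{M'}$ for the $M'$ largest eigenvalues of $\hat K$, in decreasing order. By (11) and Weyl's inequality, these eigenvalues are within $O(\tau)$ of the $G(\lambda_j)$. In particular, they exceed $1/4$, so the $y_j$ are vectors in $\mathbb R^{Mn}$. Let $\beta_I$ be the largest of these eigenvalues with index in $I$. Put $Y\xi=\sum_j\xi_jy_j$ and

$$D\xi=\beta_I^{-1}S\hat AY\xi\qquad(\xi\in\mathbb R^I).$$

This uses only transmitted data, and $\|D\xi\|_p\lesssim|\xi|$.

**Step 5: The error.** By Step 1 and the theorem of Davis and Kahan (1970), the orthogonal projections onto $X_I$ and $Y\mathbb R^I$ differ in norm by $O(\tau/\eta')=O(c_1\eta)$. Let $J_I$ be the isometric polar factor of $Y|_{\mathbb R^I}$ followed by projection onto $X_I$. For small $c_1$, it maps onto $X_I$ and satisfies $\|J_I\xi-Y\xi\|_2\le\eta|\xi|$.

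Let $|\xi|=1$ and $v=J_I\xi$. Then

$$\beta_I(v-D\xi)=(\beta_Iv-Kv)+(Kv-SAv)+S(Av-\hat AY\xi).$$

The eigenvalues of $K$ on $X_I$ are at least $1/2$ and within $O(\eta)$ of $\beta_I$. So the first term equals $Kf$ for some $f\in X_I$ with $\|f\|_2\lesssim\eta$, and its $L^p$ norm is $O(\eta)$ by Lemma 5. The second term is $O(\delta\|v\|_r)$ by (10). The third is $O(\eta)$ by (11) and the choice of $J_I$. Finally, $\eta\le\delta M^{-1/2}\le\delta\|v\|_r$. ∎

The feature error $\delta$ is never divided by a spectral gap, because the approximate features are used only after the diagonalization.

The images $v_j$ of the coordinate vectors under the maps $J_I$ are orthonormal and satisfy $\|Hv_j-\lambda_jv_j\|_2\le\eta$. If such approximate eigenfunctions are acceptable, the trunk alone describes all of them, for every operator. Further bits are needed only to select a prescribed basis inside each cluster.

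**Theorem 10 (Complexity of Joint Coding).** *For $M\ge M_0$ and $\varepsilon\le\varepsilon_0$, the bounds (3) hold on $\mathcal F$. On $\mathcal F_{m,\eta}$, with $0<\eta\le1/2$ and $\ell=\log(M/(\varepsilon\eta))$,*

$$N_{\rm joint}\lesssim M^{1+\kappa\theta}\varepsilon^{-\kappa}+M\ell^{4d+1}+Mm\ell. \tag{12}$$

*Proof.* Put $\delta=\varepsilon M^{-\theta}$. For the upper bounds it suffices to reach accuracy $C\varepsilon$. Transmit the trunk of Theorem 9. For $j\in I$, write $u_j=J_I\xi_j$ with a unit vector $\xi_j\in\mathbb R^I$. Then $D\xi_j$ serves $u_j$.

**Small clusters.** On $\mathcal F_{m,\eta}$ we have $|I|\le m$. Round $\xi_j$ to Euclidean error $\delta M^{-1/2}$, using $O(m\ell)$ bits. By (6), the additional error is $O(\delta\|u_j\|_r)$. This proves (12).

**Arbitrary clusters.** Use the trunk with $\eta=1/2$. Its cost is $O(M\delta^{-\kappa}+M^2)$, since $\log^{4d+1}(M/\varepsilon)\lesssim M+\varepsilon^{-\kappa}$.

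For each $j$, transmit a function $\tilde u_j$ that serves $u_j$ at accuracy $1$, and a power of two $R_j$ with $R_j\le\|u_j\|_r\le2R_j$. By Theorem 8 and (6), this costs $O(M^2+M^{1+\kappa\theta})$ bits in total. The decoder now knows that $D\xi_j$ lies in

$$\{v\in\operatorname{range}D:\ \|v-\tilde u_j\|_p\le4M^{-\theta}R_j\}.$$

This set has diameter at most $8M^{-\theta}R_j$ in a normed space of dimension at most $C_0M$. By volume comparison, it is covered by $(C/\varepsilon)^{C_0M}$ balls of radius $\delta R_j$. Naming one ball for each $j$ costs $O(M^2\log(1/\varepsilon))$ bits and proves the upper bound in (3).

**Lower bound.** Take the medium of Lemma 7. Place $\asymp h^{-d}$ disjoint balls of radius $h$ in each of its $cM$ cubes, and let $t=\gamma h^s$. Choose a word of the code (P5) independently in every cube. By Lemma 6, this gives $2^{cMh^{-d}}$ tuples in $\mathcal F$.

Two different choices differ in some cube. For the eigenfunction attached to that cube, Lemma 6 gives an $L^2$ distance of at least $ch^{s+1}$ on the cube. The cube has volume comparable to $1$, so the $L^p$ distance is also at least $ch^{s+1}$. By (1) and (6), two eigenfunctions served by the same codeword are within $O(\delta)$ in $L^p$. Taking $h^{s+1}=C\delta$ therefore gives

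$$N_{\rm joint}\gtrsim M\delta^{-\kappa}=M^{1+\kappa\theta}\varepsilon^{-\kappa}.\qquad∎$$

### 3.3 Proof of Theorem 4

*Proof.* **(i)** Theorem 10 gives (3). Theorem 8 gives the upper bound on $N_{\rm sep}$ and the lower bound $N_{\rm sep}\gtrsim M^2\varepsilon^{-\kappa}$. The remaining bound $N_{\rm sep}\gtrsim M^{1+\kappa\theta}\varepsilon^{-\kappa}$ follows from (2) and (3). If $\varepsilon^{-\kappa}\ge M\log M$, then $M\log(1/\varepsilon)\lesssim\varepsilon^{-\kappa}$, so the two sides of (3) have the same order.

**(ii)** We use the theorem of Filonov (2001). For $d\ge3$, there are a bounded, uniformly positive definite, symmetric coefficient $a_*$, a number $\lambda_*>0$ and a nonzero compactly supported function $v$ with $-\operatorname{div}(a_*\nabla v)=\lambda_*v$.

Let $\Lambda$ exceed the ellipticity bounds of $a_*$. Dilate the example by a constant so that its eigenvalue is at most $1/\Lambda$. Place $k\asymp M$ disjoint copies of a cube containing the support in its interior in $\mathbb T$, and set $a=\mathrm{Id}$ elsewhere. This produces an eigenspace of dimension at least $k$. By (P1), all its indices are at most $M$.

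Choose its first $\lfloor k/2\rfloor$ basis vectors successively. Take each from a maximal $3\varepsilon$-separated subset of the unit sphere orthogonal to the previous ones. There are at least $(c/\varepsilon)^{k/2-1}$ choices at every step. Two different sequences are $3\varepsilon$ apart in $L^2$ at the first position where they differ. For $r=2$, functions served by one codeword are within $2\varepsilon$ in $L^2$. Hence $N_{\rm joint}\gtrsim M^2\log(1/\varepsilon)$, which together with (3) proves the claim.

**(iii)** Here $\theta=0$ and $\mathcal F_{2^d,M^{-4}}\subset\mathcal F_{m,\eta}\subset\mathcal F$. The claim follows from Theorem 8, (2) and (12).

**(iv)** For the lower bound, repeat the argument leading to (7) with $t=\gamma L^{-s}h^s$. Since $a_0$ is constant, the derivatives of $a_\sigma$ of order $1\le k\le s$ are $O(th^{-k})=O(\gamma L^{-k})$. The twists therefore lie in $\mathcal F_{\rm unit}$. Solving $th=C\varepsilon$ gives

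$$N_j\gtrsim M(L^{-s}/\varepsilon)^\kappa=M^{1/(s+1)}\varepsilon^{-\kappa}$$

for at least $cM$ indices.

For the upper bound we improve (9). Let $a^\flat$ be the Taylor polynomial of $a$ of degree $s-1$ at the center of $Q_z$. Then $\|a-a^\flat\|_{W^{s,\infty}(Q_z^*)}\lesssim L^{-s}$. For large $L$, the coefficient $a^\flat$ is uniformly elliptic on $Q_z^*$, with all derivatives bounded. Fix a smooth domain $U$, the same up to translation for all cells, with $Q_z\Subset U\Subset Q_z^*$.

Split $\psi=\psi_{z,k}$ as $\psi^\sharp+\psi^\flat$ on $U$, where $\psi^\sharp\in H_0^1(U)$ and

$$-\operatorname{div}(a^\flat\nabla\psi^\sharp)=\operatorname{div}\bigl((a-a^\flat)\nabla\psi\bigr),\qquad-\operatorname{div}(a^\flat\nabla\psi^\flat)=\mu_{z,k}\psi.$$

The estimate (P2) also holds with $U$ in place of $Q_z$. Global regularity for the first equation and interior regularity for the second give

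$$\|\psi^\sharp\|_{W^{s+1,q}(Q_z)}\lesssim L^{-s}k^C,\qquad\|\psi^\flat\|_{W^{s+2,q}(Q_z)}\lesssim k^C.$$

Encode the two parts separately by (P3), applied with smoothness $s+1$ and $s+2$. The cost (9) becomes

$$O\bigl(M(L^{-s}/\varepsilon)^\kappa+M\varepsilon^{-d/(s+2)}\bigr).$$

The other costs in Theorems 9 and 10 total $O(M^2\log^{4d+1}(M/\varepsilon))$. For $\varepsilon\le M^{-C}$, the term $M(L^{-s}/\varepsilon)^\kappa$ dominates all the others. Now (2) gives both claims.

All lower bounds used $V=0$, which proves the last assertion. ∎

## 4 Realization by Heaviside Neural Networks

We consider feedforward networks built from affine maps, Heaviside activations and skip connections, as in Dittrich et al. (2026). Their size is the number of nonzero weights, and their input is $x\in[0,L)^d$. For eigenfunctions, linear heads suffice.

**Theorem 11 (Joint and Separate Networks).** *Let $M\ge M_0$, $\varepsilon\le\varepsilon_0$ and $\ell=\log(M/\varepsilon)$. Every tuple in $\mathcal F$ is served by a Heaviside network with one trunk, $M$ linear heads and $O(\ell)$ bits per weight, of total size*

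$$O\bigl((M^{1+\kappa\theta}\varepsilon^{-\kappa}+M^2)\,\ell^C\bigr).$$

*Conversely, fix any activation function and an alphabet of $2^w$ weights. Suppose that, for each $j$, scalar networks of size at most $W_j\ge2$ serve the $j$-th member of every tuple in $\mathcal F$. Then*

$$\sum_jW_j(w+\log W_j)\gtrsim M^{1+\max\{1,\kappa\theta\}}\varepsilon^{-\kappa}.$$

*Proof.* Let $\delta=c\varepsilon M^{-\theta}$, and take $n\lesssim\ell^{2d}$ as in the proof of Theorem 9, applied with $\eta=1/2$. By (P3), we can achieve (8) with piecewise polynomials having $O(M(\delta^{-\kappa}+n))$ pieces in total. The pieces are dyadic cubes of side at least $2^{-C\ell}$. By equivalence of norms on polynomials, the coefficients are bounded by $2^{C\ell}$.

Iterating $b=\mathbf 1\{y\ge1/2\}$ and $y\leftarrow2y-b$, after a dyadic rescaling, extracts $O(\ell)$ binary digits of every coordinate of $x$. Heaviside units also simulate Boolean gates. For each piece, a subnetwork of size $O(\ell^C)$ can therefore test membership in the cube and evaluate the polynomial to uniform error $\delta n^{-2}$, returning zero outside the cube. Summing over the pieces gives a trunk with $Mn$ outputs that satisfy (8) up to a factor $2$.

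Since $u_j=G(\lambda_j)^{-1}Ku_j$, inequality (10) shows that the head with weight vector $G(\lambda_j)^{-1}Au_j$ has error $O(\delta\|u_j\|_r)$. Rounding its $Mn$ weights to $O(\ell)$ bits preserves this bound by (6). This proves the first statement.

For the second, listing edges and weights shows that there are at most $2^{CW_j(w+\log W_j)}$ functions realized by networks of size $W_j$, as in Bölcskei et al. (2019). They form a codebook for the $j$-th eigenfunction, so Theorem 4(i) applies. ∎

For $\varepsilon^{-\kappa}\ge M$, networks with $O(\ell)$ bits per weight thus exhibit the gap of Theorem 4(i) up to logarithmic factors.

## 5 Learning the Shared Representation

The saving persists when the representation has to be inferred from data. Suppose that we observe

$$Y_j=u_j+\nu^{-1/2}\dot W_j,\qquad j=1,\dots,M,$$

where the $\dot W_j$ are independent Gaussian white noises on $\mathbb T$. The parameter $\nu$ plays the role of the sample size per task.

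Let $\nu_{\rm joint}$ be the infimum of the $\nu$ for which some estimator achieves

$$\sup_{(u_j)\in\mathcal F_{m,\eta}}\ \frac1M\sum_j\mathbb E\|\hat u_j-u_j\|_2^2\le\varepsilon^2.$$

Define $\nu_{\rm sep}$ in the same way, with $\hat u_j$ allowed to depend only on $Y_j$.

**Corollary 12 (Sample Complexity Gap).** *Let $m,\eta,\ell$ be as in Theorem 4(iii), let $M$ be large and $\varepsilon$ small, and assume $\varepsilon^{-\kappa}\ge\ell^{4d+1}+m\ell$. Then*

$$\nu_{\rm joint}\asymp\varepsilon^{-2-\kappa},\qquad\nu_{\rm sep}\asymp M\varepsilon^{-2-\kappa}.$$

*Proof.* In a Gaussian white noise model, least squares over a finite set $\mathcal C$ has risk at most

$$C\bigl(\operatorname{dist}(u,\mathcal C)^2+\nu^{-1}\log(2|\mathcal C|)\bigr)$$

(Massart, 2007, Chapter 4). Apply this to the joint codebook of Theorem 4(iii) and to the separate codebooks of Theorem 8, with $p=r=2$ and accuracy $c\varepsilon$. This gives both upper bounds.

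For the lower bounds we use Assouad's argument (Tsybakov, 2009, Chapter 2). Take the twisted Fourier bases from Theorem 8, with $t=\gamma h^s$ and a uniformly random word $\sigma$. Put $\Delta=M^{-1}h^{2s+2+d}$. By Lemma 6, flipping one bit changes the law of a single $Y_j$ by $O(\nu\Delta)$ in Kullback–Leibler divergence. It changes the law of all observations by $O(\nu M\Delta)$.

Suppose that $\nu\Delta\le1$ in the separate case, or that $\nu M\Delta\le1$ in the joint case. Even given the other bits, every test for $\sigma_i$ then errs with probability at least $c$. If $O_i$ is active for $j$, the expected squared error of $\hat u_j$ on $O_i$ is therefore at least $c\Delta$.

There are at least $cM^2h^{-d}$ active pairs $(i,j)$, so the average risk is at least $ch^{2s+2}$. This exceeds $\varepsilon^2$ for $h^{s+1}=C\varepsilon$. With this choice, $1/\Delta\asymp M\varepsilon^{-2-\kappa}$, and both lower bounds follow. ∎

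For bounded $m$ and polynomially small $\eta$, the hypothesis only asks that $1/\varepsilon$ exceed a fixed power of $\log M$. In this range the joint sample size per eigenfunction does not depend on $M$, although the eigenfunctions become more oscillatory as $M$ grows.

## 6 Conclusion

Eigenfunctions of an elliptic operator share a hard feature as a consequence of the equation. In $L^2$ and in relative error, the first $M$ of them can be described at high accuracy with the same order of bits as one of them. The two possible losses have distinct causes. Localization reduces the saving for absolute $L^p$ error and removes it at the Sobolev threshold. Large spectral clusters add the cost of choosing a basis inside each cluster, which matters only at moderate accuracy.

Some cases remain open. Our lower bounds use rotations and so need $d\ge2$. We do not treat $p>2d/(d-2)$ for measurable coefficients of large contrast in $d\ge3$. We show that the term $M^2\log(1/\varepsilon)$ is necessary only in the setting of Theorem 4(ii). Finally, the estimator of Corollary 12 searches a codebook, and it would be useful to reach the same sample size with an efficient algorithm.
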